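# An Exact Local Condition for Edge Removal in Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a network code sends a function $\phi$ of $k$ of its source messages over an edge $e^*$. Wei, Langberg and Effros gave sufficient conditions on $\phi$ under which deleting $e^*$ costs each source at most the capacity of $e^*$. We determine, for every $\phi$ on finite alphabets, exactly which rates are guaranteed to remain in the capacity region after the deletion. The guarantee is a worst case over all directed acyclic noiseless networks, which may contain additional sources. For zero-error codes, the guaranteed rates are those obtained by time sharing between product sets on which $\phi$ is constant. For vanishing-error codes that apply $\phi$ letter by letter, they are the rates $H(X_i|Y)$, where $Y$ determines $\phi$ and makes the sources conditionally independent. Both regions remain optimal when the additional sources may give up any fixed amount of rate. In each setting, this gives a necessary and sufficient condition for the capacity form of the local edge removal statement.

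## I. Introduction

How much rate is lost when an edge $e^*$ of capacity $R_{e^*}$ is deleted from a noiseless network? The *edge removal statement* [2], [3] asserts that no source needs to lose more than $R_{e^*}$. It holds for co-located sources and for linear codes [2], [3], and for Abelian group codes [4]. In undirected networks it holds up to a factor that depends on the network [7]. Its variants are closely tied to zero-error capacity [5] and to strong converses [6], and its analogue for noisy multiple access channels fails [8].

Wei, Langberg and Effros [1] proposed to study the question locally, by constraining the function on $e^*$ and leaving the rest of the code arbitrary. Their main theorem proves edge removal from a function $Y$ of the sources with three properties: (A) $Y$ determines the message on $e^*$; (B) the sources are independent given $Y$; and (C) one level set of $Y$ is large and has small decoding error. They show that such a $Y$ exists whenever $e^*$ carries a group homomorphism, which they call a CWL function (see also [9]). They ask which functions admit a local guarantee. To our knowledge, the literature contains only sufficient conditions.

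In this work we answer that question at the level of capacity regions. For each function $\phi$ we find the best guarantee that can be drawn from knowing that $e^*$ carries $\phi$. The main contribution is the converse: for every $\phi$, we construct a network in which no code, linear or not, does appreciably better once $e^*$ is gone.

Section II fixes the model. Section III states our results. Theorem 1 gives the exact region for zero-error codes, and Theorem 2 gives it for vanishing-error codes that apply $\phi$ letter by letter. In the latter setting, (A) and (B) become necessary and sufficient once $Y$ is allowed to be random and (C) is replaced by $I(X_i;Y)\le R_{e^*}$. Examples show that our zero-error condition covers strictly more functions than that of [1], and that "CWL" cannot be relaxed to "group characterizable." Unlike [1], our positive results allow a longer blocklength after the deletion.

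Section IV builds the test network, and Section V proves the converses. We draw on several earlier ideas. Enforcing an entropy constraint by padding it with an extra message is due to Chan and Grant [12]. Conditionally independent copies go back to Zhang and Yeung [13], and evaluating one system on recombined copies of its sources is the inflation technique of [14]. Lemma 6 adapts the chains of conditional independences of Romashchenko and of Makarychev and Makarychev [15, Theorems 1 and 3]. Section VI concludes. Three technical lemmas are proved in the Appendix.

## II. Model and definitions

Logarithms are base 2, $[k]=\{1,\dots,k\}$, and $(\mathbf r-\eta)^+$ has coordinates $\max\{r_i-\eta,0\}$.

We use the model of [1]. An instance $\mathcal I$ consists of a directed acyclic network of noiseless edges with given capacities, independent uniform sources, and terminals that demand subsets of the sources. It is *$(\epsilon,\mathbf R,n)$-feasible* if some code of blocklength $n$ and rate vector $\mathbf R$ has error probability at most $\epsilon$ at every terminal. The *capacity region* $\mathcal R(\mathcal I)$ is the closure of the set of $\mathbf R$ that are feasible with $\epsilon\to0$ along a sequence $n\to\infty$. It is convex and closed downward, and it scales linearly with the capacities. We write $\mathcal I'$ for $\mathcal I$ with $e^*$ deleted.

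Fix a function $\phi:\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k\to\mathcal Z$, where all alphabets are finite and have at least two elements. Let $\phi^n$ apply $\phi$ to each of $n$ letters. A code *carries $\phi^n$* if its first $k$ source alphabets are $\mathcal X_i^n$ and the message on $e^*$ is $\phi^n(X_1,\dots,X_k)$. The instance may have further sources, and all other edges are unrestricted.

**Definition 1 (Solutions).** Let $R_{e^*}=\log|\mathcal Z|$. A *zero-error $\phi$-solution* of rate $\mathbf R$ is a $(0,\mathbf R,1)$ code that carries $\phi$. A *vanishing-error $\phi$-solution* of rate $\mathbf R$ is a sequence of $(\epsilon_n,\mathbf R,n)$ codes that carry $\phi^n$, with $n\to\infty$ and $\epsilon_n\to0$. In both cases $\mathbf R_{>k}$ denotes the rates of the further sources.

Blocklength one is no restriction in the zero-error case. A code of blocklength $n$ has blocklength one after all capacities are multiplied by $n$.

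**Definition 2 (Regions).** A *monochromatic box* is a nonempty product $A_1\times\dots\times A_k\subseteq\mathcal X$ on which $\phi$ is constant. The region $\mathcal B(\phi)$ consists of the nonnegative vectors dominated by a convex combination of the vectors $(\log|A_i|)_{i\in[k]}$ of such boxes.

Let $X=(X_1,\dots,X_k)$ be uniform on $\mathcal X$. The region $\mathcal W(\phi)$ consists of the nonnegative vectors $\mathbf r$ such that $r_i\le H(X_i|Y)$ for all $i$, for some finite random variable $Y$ satisfying

- (A) $H(\phi(X)|Y)=0$;
- (B) $H(X|Y)=\sum_iH(X_i|Y)$.

Monochromatic boxes are the rectangles of communication complexity [11], and (B) is the constraint in Wyner's common information [10]. A variable $Y$ as above expresses the uniform distribution as a mixture of product distributions supported on monochromatic boxes. These distributions form a compact set. Hence $\mathcal W(\phi)$, like $\mathcal B(\phi)$, is compact and convex.

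**Statement 1 (Local edge removal for $\phi$, capacity form).** *Every instance $\mathcal I$ with a $\phi$-solution of rate $\mathbf R$ satisfies $(\mathbf R-R_{e^*})^+\in\mathcal R(\mathcal I')$.*

The statement has a zero-error version and a vanishing-error version, according to the kind of solution assumed. The version in [1] asks for the same $\epsilon$ and $n$ in $\mathcal I'$. If our zero-error version fails for $\phi$, then so does theirs.

## III. A necessary and sufficient condition for local edge removal

**Theorem 1.** *For every $\phi$, the following hold.*

*(a) If $\mathcal I$ has a zero-error $\phi$-solution of rate $\mathbf R$, then $(\mathbf r,\mathbf R_{>k})\in\mathcal R(\mathcal I')$ for every $\mathbf r\in\mathcal B(\phi)$.*

*(b) For all $\lambda\ge0$ and $\eta>0$ there is an instance $\mathcal I$ with a zero-error $\phi$-solution of some rate $\mathbf R$ such that*
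$$\big(\mathbf r,(\mathbf R_{>k}-\lambda)^+\big)\in\mathcal R(\mathcal I')\quad\Longrightarrow\quad(\mathbf r-\eta)^+\in\mathcal B(\phi).$$

**Theorem 2.** *Both parts of Theorem 1 hold with "vanishing-error" in place of "zero-error" and $\mathcal W(\phi)$ in place of $\mathcal B(\phi)$.*

**Corollary 1.** *The zero-error version of Statement 1 holds for $\phi$ if and only if*
$$\big((\log|\mathcal X_i|-R_{e^*})^+\big)_{i\in[k]}\in\mathcal B(\phi).$$
*The vanishing-error version holds if and only if some $Y$ satisfies (A), (B) and $I(X_i;Y)\le R_{e^*}$ for every $i\in[k]$.*

*Proof.* The second condition says that the displayed vector lies in $\mathcal W(\phi)$. Sufficiency is part (a) of each theorem. For necessity, use part (b) with $\lambda=R_{e^*}$ and let $\eta\to0$. ∎

*Example 1.* For $\epsilon=0$, the hypothesis of [1, Theorem 1] requires a single monochromatic box with $|A_i|\ge|\mathcal X_i|/|\mathcal Z|$ for all $i$. This is not necessary. Let $\phi$ be a binary $28\times28$ matrix whose first seven rows and first seven columns are zero. Choose the remaining $21\times21$ block to have no constant $7\times7$ submatrix. A random block fails to do so with probability at most $2^{43-49}$. Then $\phi$ has no monochromatic $14\times14$ box. However, the $7\times28$ and $28\times7$ boxes put $(\log14,\log14)$ in $\mathcal B(\phi)$.

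*Example 2.* Let $\phi(x,f)=f(x)$, where $x\in\mathbb F_2^m$ and $f$ is a nonconstant affine Boolean function. If the first side of a monochromatic box has affine dimension $d$, then its second side has at most $2^{m-d}$ elements. Thus $r_1+r_2\le m$ on $\mathcal B(\phi)$, whereas $\log|\mathcal X|\ge2m$ and $R_{e^*}=1$. Statement 1 therefore fails for $m\ge3$.

Affine changes of coordinates and the map $f\mapsto f+1$ generate a group that is transitive on $\mathcal X$ and permutes the level sets of each of $x$, $f$ and $\phi$. Hence $\phi$ is group characterizable, and [1, Theorem 2] does not extend from CWL functions to this class. The CWL statement [1, Statement 2], which implies edge removal, is false as well.

We now prove the direct parts.

**Lemma 1.** *Consider an $(\epsilon,\mathbf R,n)$ code for $\mathcal I$. Let $Y$ be a finite random variable that determines the message on $e^*$ and makes all source messages conditionally independent. Then $\mathcal R(\mathcal I')$ contains the vector with coordinates $\big(H(X_i|Y)/n-\epsilon R_i-1/n\big)^+$.*

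*Proof.* Use $Y$ as a coded time-sharing variable [16]. All nodes know a long sequence of values of $Y$, and they run the given code once for each entry $y$. The head of $e^*$ substitutes the message determined by $y$. Each source independently draws an outer codebook from $P(x_i|y)$.

In each run, the inputs are distributed as the original messages given $Y=y$. The substituted message is therefore correct, and each estimate $\hat X_i$ errs with probability at most $\epsilon$ on average over $Y$. Treating the other sources as noise, a terminal decodes the outer code of source $i$ at any rate below $I(X_i;\hat X_i|Y)$ per run. By Fano's inequality this is at least $H(X_i|Y)-\epsilon nR_i-1$. ∎

*Proof of Theorems 1(a) and 2(a).* As in [1], restricting a zero-error code to a monochromatic box makes $e^*$ constant and creates no errors. Time sharing gives Theorem 1(a). For Theorem 2(a), apply Lemma 1 with $Y$ generated letter by letter, and let $n\to\infty$. ∎

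## IV. A test network for $\phi$

### A. Enforcing functional dependencies

Start with finitely many *basic sources*, including $X_1,\dots,X_k$, and a finite list of functions of them. Basic sources and listed functions are called *symbols*. Each listed function $F$ has a finite Abelian group as its codomain and a specified set of *parents* that determine it. A parent is one of three things: a basic source, a listed function whose own parents are basic sources, or the special value $\Phi=\phi(X)$. We do not count $\Phi$ as a symbol.

For each listed function $F$, add a *key* source $K_F$ whose alphabet is the codomain of $F$. Add also an edge $e_F$ whose capacity is the logarithm of the size of that codomain. A node *reads* a source through an edge from that source. It reads $F$ through edges from $K_F$ and from the head of $e_F$, and it reads $\Phi$ through an edge from the head of $e^*$. Each of these connecting edges has just enough capacity to forward one letter. The tail of $e^*$ reads $X_1,\dots,X_k$. The tail of $e_F$ reads $K_F$ and the parents of $F$.

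A *dependency* is a true assertion that a symbol $F$ is determined by symbols $G_1,\dots,G_j$, where $j\ge0$. If $F$ is a listed function, we require that no $G_i$ is $F$ or has $F$ as a parent. For each dependency, add a terminal that reads $G_1,\dots,G_j$. If $F$ is a basic source, the terminal demands $F$. Otherwise it also receives the message on $e_F$, and it demands $K_F$.

The *reference code* sends $\phi(X)$ on $e^*$ and $F+K_F$ on each $e_F$. It meets all these demands without error. Its rate vector $\mathbf R$ lists the logarithms of the source alphabet sizes.

### B. The choice of symbols

Embed every $\mathcal X_i$ in $\mathbb F_2^t$. For positive integers $M$ and $L$, put $T=tM$ and $N=T+13$. The basic sources are
$$X_1,\dots,X_k,\qquad U_0,\dots,U_{12}\in\mathbb F_2^T,\qquad W_0,\dots,W_N\in\mathbb F_2^L .$$
We call $c=(X,U_0,\dots,U_{12})$ the *control* and denote its alphabet by $\mathcal C$. Products of binary vectors are coordinatewise, and $1$ also denotes the all-ones vector. Except in item 3, the parents of a function are the basic sources on which it depends. We list the following functions.

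1. *Control functions:* all maps $\mathcal C\to\mathbb F_2^b$ with $1\le b\le T$.
2. *Wide functions:* all Boolean functions $f(c,W_0,\dots,W_N)$, applied at each of the $L$ positions with the same $c$.
3. *Markers:* $\langle G=y\rangle_i=\mathbf 1[G=y]\,W_i$, with parents $G$ and $W_i$. Here $i\in[N]$, $G$ is a control source, a control function or $\Phi$, and $y$ is a value of $G$.
4. *Links:* $Q_\ell$, $Q_\ell+U_1$, $U_2Q_\ell$ and $(1+U_2)Q_\ell$ for $\ell\in[L]$. Here $Q_\ell\in\mathbb F_2^T$ consists of the $\ell$th bits of $W_1,\dots,W_T$.

Finally, fix $\mathcal G\subseteq\mathcal X$ and $\delta>0$, and write $W=(W_1,\dots,W_N)$. Add an edge of capacity $\delta NL$ whose tail reads $c$ and $W$. Its head is a terminal that reads $c$ and the wide functions $\mathbf 1[X\in\mathcal G]W_i$ for $i\in[N]$, and demands $W$. On this edge the reference code sends the letters of $W$ at the times when $X\notin\mathcal G$.

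This completes the instance $\mathcal I$. If $\mathcal G=\mathcal X$, the reference code is a zero-error $\phi$-solution. If $\Pr(X\notin\mathcal G)<\delta$, it gives a vanishing-error $\phi$-solution by the law of large numbers.

Now suppose that
$$\big(\mathbf r,(\mathbf R_{>k}-\lambda)^+\big)\in\mathcal R(\mathcal I'),\tag{1}$$
and put $\mu=\lambda+1$. The terminal for the dependency of $X_i$ on itself shows that $r_i\le t$.

Given a code of blocklength $n$ for $\mathcal I'$, let $[F]$ denote the message on $e_F$, or the source message if $F$ is a source. We usually omit the brackets for sources. Since $e^*$ is absent, we let $[\Phi]$ be a constant. **Entropies and mutual informations of code variables are from now on conditioned on all keys and divided by $n$.** Independence is also meant given the keys.

**Lemma 2.** *Under (1), some code for $\mathcal I'$ has the following properties.*

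- *(a) For each listed $F$, the message $[F]$ is a function of the keys and the messages of its parents, and $H([F])$ is at most the capacity of $e_F$.*
- *(b) $H(X_i)\ge r_i-1/M$, $\;T-\mu\le H(U_j)\le T$, and $L-\mu\le H(W_j)\le L$.*
- *(c) Every dependency satisfies $H([F]\mid[G_1],\dots,[G_j])\le\mu$. The bound is $1/M$ if $F$ is a source.*
- *(d) $H\big(W\mid c,([\mathbf 1[X\in\mathcal G]W_i])_i\big)\le\delta NL+\mu$.*

*Proof.* Take a code whose rates are below those in (1) by at most $1/(2M)$, with all normalized Fano terms at most $1/(4M)$. Only the first claim of (c) needs an argument.

For this argument we use ordinary entropies divided by $n$, with no implicit conditioning. Let $O$ consist of all source messages other than $K_F$. Let $P$ consist of the $[G_i]$ and the other keys, so that $P$ is a function of $O$. Decoding gives $H(K_F|[F],P)\le1/4$. Hence $H([F]|O)\ge H(K_F)-1/4$, and the capacity of $e_F$ gives $I([F];O)\le\lambda+3/4$. Therefore
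$$H([F]\mid P,K_F)=I([F];O\mid P,K_F)\le I([F];O)+H(K_F\mid[F],P)\le\mu.\qquad∎$$

We fix this code in what follows.

### C. Copies and labels

A *family of copies* consists of jointly distributed random variables $c^1,\dots,c^s$ with two properties. Each $c^j$, together with the keys, has the law of the control messages and the keys. The whole family, together with the keys, is independent of $W_0,\dots,W_N$. The copies may depend on one another arbitrarily.

Let $[F]^j$ be the message computed from $c^j$, the common keys and the common $W_0,\dots,W_N$. Lemma 2 holds in each copy. For $G$ as in item 3, define
$$d_G(j,l)=\frac1{NL}\sum_y\sum_{i=1}^NH\Big([\langle G=y\rangle_i]^j\;\Big|\;[\langle G=y\rangle_i]^l,[G]^j,[G]^l\Big).$$
By Lemma 2(a), this number depends only on the joint law of $[G]^j$, $[G]^l$ and the keys. It vanishes if $[G]^j=[G]^l$. In particular, $d_\Phi$ is always zero. This is the only place where we use the deletion of $e^*$.

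In a code that acts letter by letter, $d_G$ is the fraction of times at which the two copies of $G$ differ. An arbitrary code has no letters. The next lemma supplies a substitute for the letters at a random time.

**Lemma 3 (Labels).** *For every family of $s$ copies there are random elements $a^1,\dots,a^s$ of $\mathcal C$, called labels, with the following properties. Here $\theta=\kappa\mu/L$, where $\kappa$ depends only on $s$, $k$ and $T$.*

- *(a) $\big|\Pr(G(a^j)\ne G(a^l))-d_G(j,l)\big|\le\theta$ for all $G,j,l$.*
- *(b) If two ordered subfamilies have the same joint law with the keys, then the laws of their labels are within $\theta$ in total variation.*
- *(c) $\Pr(X(a^j)\notin\mathcal G)\le\delta+\theta$ for all $j$.*

A code might still convey information that the labels do not register. The next lemma limits this. Put $J=\lceil\sqrt T\rceil$ and $\varepsilon_*=2^{-14J}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

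**Lemma 4.** *If $L$ is large enough in terms of $k$, $T$ and $\lambda$, then every pair of copies with $d_{U_0}(1,2)\le\varepsilon_*$ satisfies $H(U_0^1\mid c^2)=O(\mu+J)$.*

Lemmas 3 and 4 are proved in the Appendix.

## V. On the optimality of the two regions

The plan is to transfer the entropy of $M$ independent source messages into $U_0$. A hash of $U_0$ then fixes its label, and Lemma 4 bounds the entropy that remains. The loss caused by $\lambda$ is paid once for all $M$ messages.

For $0<\rho\le1$, call a product distribution $\pi=\pi_1\otimes\dots\otimes\pi_k$ on $\mathcal X$ *admissible* if its support is a monochromatic box and $\pi(\mathcal X\setminus\mathcal G)\le\rho$.

**Lemma 5.** *Let $\delta=\rho\varepsilon_*/10$ and $\iota:[M]\to[k]$. Suppose that $\alpha\ge1$ and that every admissible $\pi$ has sets $A_i\subseteq\mathcal X_i$ with*
$$\pi_i(A_i)\ge1-\frac{\varepsilon_*}{10M}\quad(i\in[k]),\qquad\prod_{\ell=1}^M|A_{\iota(\ell)}|\le\alpha .$$
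*If $L$ is large enough in terms of $k,t,M,\lambda,\rho$, then (1) implies*
$$\sum_{\ell=1}^Mr_{\iota(\ell)}\le\log\alpha+O(\lambda+\sqrt T).$$

*Proof.* Put $b=\lceil\log(10\alpha/\varepsilon_*)\rceil=\log\alpha+O(\sqrt T)$. The left side is at most $T$, so we may assume $b\le T$.

*1) The copies.* Let $c^1,\dots,c^M$ share $U_0$ and be otherwise independent. Write the symbol $U_0$ as $M$ blocks $U_{0,\ell}$ of $t$ bits, and set
$$E=\big([X_{\iota(\ell)}+U_{0,\ell}]^\ell\big)_{\ell\in[M]}.$$
We have $H(E)\le T$. Lemma 2(b) and (c) give $H(E|U_0)\ge\sum_\ell r_{\iota(\ell)}-2$. For a map $g:\mathbb F_2^T\to\mathbb F_2^b$, let $Y_g=(E,[g(U_0)])$. Then
$$H(U_0|Y_g)\ge H(U_0)+H(E|U_0)-H(E)-b\ge\sum_\ell r_{\iota(\ell)}-b-\mu-2.\tag{2}$$

For each $g$, let $(c_g^1,\dots,c_g^M)$ be a conditionally independent copy of $(c^1,\dots,c^M)$ given $Y_g$ and the keys. Add two batches of $m$ copies each, independent of one another and of everything so far. Finally, add $m^k$ *mixed* copies. The mixed copy indexed by $(j_1,\dots,j_k)$ takes $X_i$ from member $j_i$ of the first batch, and takes $U_0,\dots,U_{12}$ from the first member.

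Apply Lemma 3 to this entire family. Below, $o(1)$ denotes a term that becomes arbitrarily small when first $m$ and then $L$ are chosen large, independently of the code.

*2) A product distribution.* Let $\pi_i$ and $\pi_i'$ be the empirical distributions of the $X_i$-labels in the two batches. By Lemma 3(a), with probability $1-o(1)$ every mixed copy inherits its $X_i$-labels from the first batch, and all mixed copies have the same value of $\phi$. The support of $\pi=\bigotimes_i\pi_i$ is then a monochromatic box. Lemma 3(c), applied to the mixed copies, gives $\mathbb E\,\pi(\mathcal X\setminus\mathcal G)\le\delta+o(1)$. By Markov's inequality, $\pi$ is admissible except with probability $\varepsilon_*/10+o(1)$. When it is admissible, choose $A_i$ as in the hypothesis. Otherwise let $A_i=\mathcal X_i$.

*3) Other labels fall in these sets.* By Lemma 3(b), all pairs of distinct batch members have the same probability of agreeing on $X_i$, up to $\theta$. Expanding the square gives $\mathbb E\|\pi_i-\pi_i'\|_2^2\le2/m+4\theta$. Each $c^\ell$ or $c_g^\ell$ has the same joint law with the first batch and the keys as a member of the second batch. Its $X_i$-label therefore lies outside $A_i$ with probability at most
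$$\mathbb E\,\pi_i'(\mathcal X_i\setminus A_i)+\theta\le\frac{\varepsilon_*}{10M}+o(1).$$

*4) Hashing.* Let $x\in\mathbb F_2^T$ list the $X_{\iota(\ell)}$-labels of the copies $c^\ell$, and let $u$ be the $U_0$-label of $c^1$. Define $x_g$ and $u_g$ in the same way from the copies $c_g^\ell$. By Lemma 3(a), with probability $1-o(1)$,
$$x+u=x_g+u_g,\qquad g(u)=g(u_g).$$
Let $A=\prod_\ell A_{\iota(\ell)}$. By steps 2 and 3, except with probability $3\varepsilon_*/10+o(1)$ we have $|A|\le\alpha$ and $x,x_g\in A$. Then $u_g$ lies in $u+x+A$, a set that does not depend on $g$. When $|A|\le\alpha$, at most a fraction $\alpha2^{-b}\le\varepsilon_*/10$ of the maps $g$ send an element of this set other than $u$ to $g(u)$.

Some $g$ therefore satisfies $\Pr(u_g\ne u)\le4\varepsilon_*/10+o(1)$. For this $g$, the pair $(c^1,c_g^1)$ has $d_{U_0}\le\varepsilon_*$. Conditional independence and Lemma 4 give
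$$H(U_0|Y_g)\le H(U_0|c_g^1)=O(\mu+J).$$
Together with (2), this proves the lemma. ∎

We use one elementary observation. Let $\mathcal D\subseteq[0,t]^k$ be nonempty, compact, convex and closed downward. Put $\sigma_{\mathcal D}(\mathbf p)=\max_{\mathbf v\in\mathcal D}\mathbf p\cdot\mathbf v$. Call a probability vector $\mathbf p$ an *$M$-type* if $M\mathbf p$ is integral. If $M\ge4kt/\eta$ and $\mathbf r\in[0,t]^k$, then
$$\mathbf p\cdot\mathbf r\le\sigma_{\mathcal D}(\mathbf p)+\eta/2\ \text{ for all }M\text{-types }\mathbf p\quad\Longrightarrow\quad(\mathbf r-\eta)^+\in\mathcal D.\tag{3}$$
Indeed, every probability vector is within $k/M$ of an $M$-type in $\ell_1$ distance. The inequality thus holds for all probability vectors with $\eta$ in place of $\eta/2$, and separation gives the conclusion. For an $M$-type $\mathbf p$, we apply Lemma 5 to a map $\iota$ that takes each value $i$ exactly $Mp_i$ times.

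*Proof of Theorem 1(b).* Take $\mathcal G=\mathcal X$ and $\rho=1$, and let $A_i$ be the support of $\pi_i$. Lemma 5 applies with $\log\alpha=M\sigma_{\mathcal B(\phi)}(\mathbf p)$. It gives
$$\mathbf p\cdot\mathbf r\le\sigma_{\mathcal B(\phi)}(\mathbf p)+O\big(\lambda/M+\sqrt{t/M}\big).$$
Choose $M$ and then $L$ large, and use (3). ∎

*Proof of Theorem 2(b).* Write $\sigma=\sigma_{\mathcal W(\phi)}$, and fix $M$ large in terms of $k,t,\lambda,\eta$. By the compactness noted after Definition 2, there is $0<\zeta<1$ with the following property. If $(\tilde X,Y)$ satisfies (A) and (B), and $\tilde X$ is within $2\zeta$ of uniform in total variation, then
$$\textstyle\sum_ip_iH(\tilde X_i|Y)\le\sigma(\mathbf p)+\eta/4\quad\text{for all }M\text{-types }\mathbf p.\tag{4}$$

Build the test network for $\phi^\tau$, with $t\tau$ in place of $t$ and $\tau\lambda$ in place of $\lambda$. Let $\mathcal G$ consist of the tuples whose joint type is within $\zeta$ of uniform. Put $\xi=\varepsilon_*/(10M)$, $\rho=\zeta\xi^k$ and $\delta=\rho\varepsilon_*/10$. As $\tau$ grows, $\log(1/\xi)$ and $\log(1/\delta)$ have order $\sqrt\tau$, while $\Pr(X\notin\mathcal G)$ decays exponentially in $\tau$. For large $\tau$, the reference code therefore has vanishing error.

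Let $\pi$ be admissible. Order the support of $\pi_i$ by decreasing probability, and let $A_i$ be the shortest initial segment of mass at least $1-\xi$. The last element of $A_i$ and the elements after it have total mass more than $\xi$, and each has probability at most $1/|A_i|$. Let $\nu_i$ be $\pi_i$ conditioned on these elements. Then
$$\log|A_i|\le H(\nu_i)+\log(1/\xi),$$
and $\nu=\bigotimes_i\nu_i$ has mass at most $\rho/\xi^k=\zeta$ outside $\mathcal G$.

Draw a tuple from $\nu$, let $Y$ be an independent uniform position in $[\tau]$, and let $\tilde X$ be the letter at that position. The pair $(\tilde X,Y)$ meets the conditions of (4), and $H(\nu_i)\le\tau H(\tilde X_i|Y)$. Lemma 5 thus applies with
$$\log\alpha=M\tau\big(\sigma(\mathbf p)+\eta/4\big)+M\log(1/\xi).$$

Divide all capacities by $\tau$. The resulting instance has a vanishing-error $\phi$-solution. If it satisfies (1), then Lemma 5 applied to $\tau\mathbf r$ gives
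$$\mathbf p\cdot\mathbf r\le\sigma(\mathbf p)+\frac\eta4+\frac{\log(1/\xi)}\tau+O\Big(\frac\lambda M+\sqrt{\frac t{M\tau}}\Big).$$
Choose $\tau$ and then $L$ large, and use (3). ∎

## VI. Conclusion

We have found the exact worst-case effect on capacity of deleting an edge that carries a given function. It is described by monochromatic boxes for zero-error codes, and by an auxiliary variable for vanishing-error codes that apply the function letter by letter. In these settings, a stronger guarantee must use information about the network or the code beyond the function on $e^*$. Our test networks have many sources and depend on $\phi$, $\lambda$ and $\eta$. They do not decide whether an edge of vanishing capacity can change the capacity region of one fixed network.

## References

[1] F. Wei, M. Langberg, and M. Effros, "A local perspective on the edge removal problem," *ISIT*, 2019. arXiv:1907.01133.

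[2] T. Ho, M. Effros, and S. Jalali, "On equivalence between network topologies," *Allerton Conference*, 2010.

[3] S. Jalali, M. Effros, and T. Ho, "On the impact of a single edge on the network coding capacity," *ITA Workshop*, 2011.

[4] F. Wei and M. Langberg, "The effect of removing a network communication edge: group network codes," *Allerton Conference*, 2017.

[5] M. Langberg and M. Effros, "The edge-removal problem's connections to the zero-error and δ-dependence problems in network coding," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[6] O. Kosut and J. Kliewer, "Strong converses are just edge removal properties," arXiv:1706.08172.

[7] M. Langberg and M. Effros, "Edge removal in undirected networks," *ISIT*, 2021. arXiv:2005.10315.

[8] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the k-user MAC," *IEEE Trans. Inf. Theory*, 2018.

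[9] F. Wei, M. Langberg, and M. Effros, "Towards an operational definition of group network codes," arXiv:2002.00781.

[10] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[11] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[12] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, 2008.

[13] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[14] E. Wolfe, R. W. Spekkens, and T. Fritz, "The inflation technique for causal inference with latent variables," *J. Causal Inference*, 2019.

[15] K. Makarychev and Y. Makarychev, "Conditionally independent random variables," arXiv:cs/0510029.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

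## Appendix

### I. A lemma on Boolean functions of twelve bits

A bit and a randomly erased version of it have no common part. The next lemma shows that this fact follows from functional dependencies and entropy bounds alone.

**Lemma 6.** *Let $V_f$ be random variables indexed by the Boolean functions $f$ of $u_1,\dots,u_{12}$. Let $V=(V_{u_1},\dots,V_{u_{12}})$, and let $\Xi$ be another random variable. Suppose that, for some $\beta,\gamma\ge0$:*

- *(a) $H(V_f)\le\beta+\gamma$ for all $f$, and $H(V)\ge12\beta-\gamma$;*
- *(b) $H(V_f|V_{g_1},\dots,V_{g_j})\le\gamma$ whenever $g_1,\dots,g_j$ determine $f$, where $j\ge0$;*
- *(c) $I(\Xi;V|V_{u_1})\le\gamma$ and $I(\Xi;V|V_{u_2},V_{u_1u_2})\le\gamma$.*

*Then $I(\Xi;V)=O(\gamma)$. The same holds with $u_1(1+u_2)$ in place of $u_1u_2$, and with a common conditioning variable throughout.*

*Proof.* We consider partitions of the cube of values of $(u_1,u_2,u_3)$ whose block sizes are powers of two. For such a partition $P$, let $V_P$ collect all $V_f$ for which $f$ depends only on the block of $P$. Call $P$ *sufficient* if $I(\Xi;V|V_P)=O(\gamma)$. We use two rules a bounded number of times.

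*Rule 1.* A refinement $P'$ of a sufficient partition $P$ is sufficient. This follows from $I(\Xi;V|V_{P'})\le I(\Xi;V|V_P)+H(V_{P'}|V)$. The same inequality and (c) show that the partitions by $u_1$ and by $(u_2,u_1u_2)$ are sufficient.

*Rule 2.* Suppose that $P$ and $Q$ are sufficient, refine $R$, and are independent given $R$ under the uniform distribution. Then $R$ is sufficient.

To prove this, generate a uniform point of the cube from four independent triples of fair bits $n_0,\dots,n_3$. Use $n_0$ to choose its $R$-block. Within that block, use $n_1$ to choose its $P$-block and $n_2$ to choose its $Q$-block. Use $n_3$ to choose a point of their intersection. This is possible because all the probabilities involved are multiples of $1/8$.

The resulting map has fibers of equal size, so it extends to a bijection $(n_0,\dots,n_3)\mapsto(u_1,\dots,u_{12})$. Regard the bits of the $n_j$ as Boolean functions of $u$. They determine $u$, so (a) and (b) give $I(V_{n_1};V_{n_0},V_{n_2})=O(\gamma)$. Now $R$ is determined by $n_0$, $P$ by $(R,n_1)$, and $Q$ by $(R,n_2)$. Hence
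$$I(V_P;V_Q|V_R)\le I(V_{n_1};V_{n_2}|V_R)+O(\gamma)=O(\gamma).$$
The rule follows from
$$I(\Xi;V|V_R)\le I(V_P;V_Q|V_R)+I(\Xi;V_P|V_Q)+I(\Xi;V|V_P).$$

Call a set *good* if the partition consisting of that set and singletons is sufficient. By Rule 1, any pair of points inside $\{u_1=0\}$, $\{u_1=1\}$ or $\{u_2=0\}$ is good. By Rule 2, disjoint good pairs can be merged simultaneously to give a sufficient partition.

If two points form good pairs with each of two other points, then they form a good pair themselves. Indeed, Rule 2 applies to the two perfect matchings of the resulting four-cycle, and Rule 1 then isolates the pair.

The points $(0,1,e)$ and $(1,0,e')$ have the common neighbors $(0,0,0)$ and $(0,0,1)$, so they form a good pair. Consequently $(0,1,e)$ and $(1,1,e)$ have the common neighbors $(1,0,0)$ and $(1,0,1)$, so they form a good pair too. All four pairs that differ only in $u_1$ are now good. Thus the partition by $(u_2,u_3)$ is sufficient.

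This partition is independent of the partition by $u_1$, so Rule 2 makes the one-block partition sufficient. Its variable has entropy $O(\gamma)$ by (b), and the claim follows. The two variants have the same proof. ∎

### II. Proof of Lemma 3

Condition throughout on $c^1,\dots,c^s$ as well as on the keys. We write $\approx$ and $\lesssim$ for relations that hold up to $\mu$ times a constant depending only on $s,k,T$. Dependencies are used through Lemma 2(c).

For $A\subseteq\mathcal C$, let
$$\Pi_A^j=\big([\mathbf 1[c\in A]\,W_i]^j\big)_{i\in[N]}.$$
Let $\Gamma$ be a tuple of such variables. Each component involves only one $W_i$, so $W_0,\dots,W_N$ remain exactly independent given $\Gamma$.

Call $\Gamma$ *flat* if
$$H([f+W_i]\mid W_0,\Gamma)\approx H(W_i\mid\Gamma)\tag{5}$$
for every $i\in[N]$ and every wide function $f$ that involves neither $c$ nor $W_i$. Conditioning the left side on all the other wide sources gives the right side, up to $\approx$. Hence "$\gtrsim$" always holds in (5). Flatness says that $[f+W_i]$ is nearly independent of the other wide sources given $(W_0,\Gamma)$. The empty tuple is flat by Lemma 2(a) and (b).

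**Claim 1.** *If $\Gamma$ is flat, then $I(\Pi_A^j;\Pi_{A^c}^j\mid\Gamma)\approx0$ for all $j$ and $A$.*

*Proof.* Condition also on $\Gamma$, drop the index $j$, and write $x=\mathbf 1[c\in A]$ and $\bar x=1+x$. Let $D,S,Z$ be distinct members of $W_1,\dots,W_N$, and put $B=xS+W_0$. We have $H([B])\le L$, and $B$ and $S$ determine $W_0$. Hence $I([B];W)\approx0$.

Apply Lemma 6 conditionally on $[B]$. Take $u_1=D$, $u_2=S$, and ten further members of $W$ other than $Z$. Let $\beta=H(Z)$ and $\Xi=[BD+Z]$. We check the hypotheses.

For a function $f$ of these twelve sources, flatness gives
$$H([f])=H([f]\mid Z,W_0)\lesssim H([f+Z]\mid W_0)\approx H(Z).$$
By symmetry, all of $W_1,\dots,W_N$ have entropy $\approx\beta$. Since $I([B];W)\approx0$, condition (a) holds. Condition (b) is Lemma 2(c).

Since $B,D,Z$ determine $BD+Z$,
$$I(\Xi;V\mid D,[B])\lesssim I(Z;V\mid D,[B])\approx0.$$
Next, $BD+Z=x\cdot DS+(W_0D+Z)$, and the pairs $(S,B)$ and $(S,W_0)$ determine each other. Flatness therefore gives
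$$I(\Xi;V\mid S,[DS],[B])\lesssim I([W_0D+Z];V\mid S,[DS],W_0)\approx0.$$
Thus (c) holds. Lemma 6 yields $I(\Xi;V|[B])\approx0$, and so
$$I([BD+Z];D\mid S,W_0)\approx0.\tag{6}$$
The variant of Lemma 6 gives (6) for $B'=x(1+S)+W_0$ as well.

Take two more members $Z',Z''$ of $W$. Since $B+B'=x$,
$$xD+Z=(BD+Z')+(B'D+Z'')+(Z+Z'+Z'').$$
The messages for the first two terms are independent given $(D,S,W_0)$, and each satisfies (6). By flatness, the message for the third term is nearly independent, given $W_0$, of all sources other than $Z$. Together, the three messages thus carry $\approx0$ information about $D$ given $(S,W_0)$. The message $[xD+Z]$ does not involve $S$ or $W_0$. We conclude that $I([xD+Z];D)\approx0$.

Now $xD+Z$ determines $\bar xZ$, and together with $Z$ it determines $xD$. Hence
$$H(Z)\approx H([xD+Z])\gtrsim H([\bar xZ])+H([xD+Z]\mid Z)\gtrsim H([\bar xZ])+H([xD]).$$
Exchange $D$ and $Z$ and add the two inequalities. The result is
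$$I([xD];[\bar xD])+I([xZ];[\bar xZ])\approx0.$$
Summing over the independent sources proves the claim. ∎

**Claim 2.** *If $\Gamma$ is flat, then so is $(\Gamma,\Pi_A^j)$.*

*Proof.* Let $F$ be a member of $W$ or a wide function that does not involve $c$. Given $c$, it is equivalent to the pair $(xF,\bar xF)$. Given also $W_0$, the two parts are determined by $\Pi_A^j$ and $\Pi_{A^c}^j$ respectively. Claim 1 therefore gives
$$H([F]\mid W_0,\Gamma)\approx H([F]\mid W_0,\Gamma,\Pi_A^j)+H([F]\mid W_0,\Gamma,\Pi_{A^c}^j).$$
Subtract the case $F=W_i$ from the case $F=f+W_i$. The two differences on the right are each $\gtrsim0$, and their sum is $\approx0$ by (5). Each is therefore $\approx0$. ∎

By induction, every tuple of at most $s$ variables $\Pi_A^j$ is flat. Define
$$w(A_1,\dots,A_s)=H\big(W\mid\Pi^1_{A_1^c},\dots,\Pi^s_{A_s^c}\big).$$
For flat $\Gamma$, Claim 1 gives
$$H(W|\Gamma)\approx H(W|\Gamma,\Pi_A^j)+H(W|\Gamma,\Pi_{A^c}^j).$$
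Take for $\Gamma$ the conditioning in $w$, with $A_j$ a disjoint union $A\cup A'$. The two terms on the right are then, up to $\approx$, the values of $w$ with $A_j=A'$ and with $A_j=A$. Thus $w$ is additive in each argument up to $\approx$. Also $w(\mathcal C,\dots,\mathcal C)\approx NL$.

Give the label tuple $(a^1,\dots,a^s)$ probability proportional to $w(\{a^1\},\dots,\{a^s\})$. (The lemma is trivial when $\theta\ge1$, so we may assume that the total weight is positive.) Then
$$NL\cdot\Pr(a^j\in A_j\text{ for all }j)\approx w(A_1,\dots,A_s).\tag{7}$$

If $A_j=\mathcal C$ outside a subfamily, the right side depends, up to $\approx$, only on the joint law of that subfamily and the keys. This proves (b). Part (c) follows from (7) and Lemma 2(d).

For (a), equation (7) gives
$$H(\Pi_A^j|\Pi_A^l)=H(W|\Pi_A^l)-H(W|\Pi_A^j,\Pi_A^l)\approx NL\cdot\Pr(a^j\in A,\ a^l\notin A).$$
For $A=\{G=y\}$, the components of $\Pi_A$ and the markers $\langle G=y\rangle_i$ determine each other. Sum over $y$ and use the independence of the $W_i$. The left side becomes $NL\,d_G(j,l)$, and the right side becomes $NL\Pr(G(a^j)\ne G(a^l))$. ∎

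### III. Proof of Lemma 4

Choose $L\ge T$ so large that $\theta\le\varepsilon_*/10$ for families of at most three copies. For a control source or control function $G$ with values in $\mathbb F_2^T$, define
$$\beta_G(\varepsilon)=\sup\big\{H([G]^1\mid c^2):\ c^1,c^2\text{ are copies with }d_G(1,2)\le\varepsilon\big\}.$$
This function is nondecreasing and takes values in $[0,T]$. We must bound $\beta_{U_0}(\varepsilon_*)$.

**Claim 3.** *Let $U$ be one of $U_0,\dots,U_{12}$, and suppose that $G$ does not depend on $U$. Then $\beta_G(\varepsilon)\le\beta_U(3\varepsilon)+2\mu$ for all $\varepsilon\ge\varepsilon_*$.*

*Proof.* Take copies with $d_G(1,2)\le\varepsilon$. Replace $U^1$ by a fresh independent message, which does not affect $[G]^1$. Put $E=[G+U]^1$. Let $c^3$ be a conditionally independent copy of $c^1$ given $E$, $c^2$ and the keys.

Then $d_G(3,2)\le\varepsilon$ and $d_{G+U}(1,3)=0$. Lemma 3(a) and a union bound give $d_U(1,3)\le2\varepsilon+4\theta\le3\varepsilon$. Moreover,
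$$H(U^1|c^3)\ge H(U^1|E,c^2)\ge H(U^1)+H([G]^1|c^2)-\mu-T\ge H([G]^1|c^2)-2\mu.\qquad∎$$

**Claim 4.** *Let two copies share $U_1$, and let $U_1$ be independent of $(U_2^1,U_2^2)$. Let $S_i$ be the $i$th bit of $U_2$, and let $F$ be $U_1U_2$ or $U_1(1+U_2)$. Then*
$$H([F]^2\mid[F]^1,U_2^1,U_2^2)\le11\mu+N\sum_{i=1}^Td_{S_i}(2,1).$$

*Proof.* We treat $F=U_1U_2$. The other case uses the markers $\langle S_i=0\rangle_i$ and the links $(1+U_2)Q_\ell$. Condition throughout on $U_2^1$ and $U_2^2$. Write
$$\bar W=(W_1,\dots,W_T),\quad F^j=[F]^j,\quad P^j=\big([\langle S_i=1\rangle_i]^j\big)_{i\le T},\quad E_\ell=[Q_\ell+U_1].$$
We have $H(E_\ell)\le T$ and $H(E_\ell|\bar W)\ge H(U_1)-\mu$. Hence $I(E_\ell;\bar W)\le2\mu$.

We use the identity $U_2Q_\ell+F=U_2(Q_\ell+U_1)$ twice. First, it gives
$$H([U_2Q_\ell]^1)\le H([U_2Q_\ell]^1|E_\ell)+2\mu\le H(F^1)+3\mu.$$
The $L$ links $U_2Q_\ell$ together determine each of the $T$ markers in $P$. Thus
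$$H(P^1)\le L\big(H(F^1)+3\mu\big)+T\mu.$$

Second, the identity shows that $P$ and $Q_\ell+U_1$ determine $F$. Hence
$$H([Q_\ell]\mid P^1,P^2)\le H([Q_\ell]\mid P^1,P^2,E_\ell)+2\mu\le H(U_1|F^1,F^2)+5\mu.$$
The $Q_\ell$ together determine each of $W_1,\dots,W_T$. Thus
$$H(\bar W|P^1,P^2)\le L\big(H(U_1|F^1,F^2)+5\mu\big)+T\mu.$$

We also have $H(\bar W)\ge T(L-\mu)$ and
$$T\ge H(U_1)=H(F^1)+H(F^2|F^1)+H(U_1|F^1,F^2).$$
Combining these bounds,
$$H(P^2|P^1)=H(\bar W)-H(P^1)-H(\bar W|P^1,P^2)\ge L\big(H(F^2|F^1)-8\mu\big)-3T\mu.$$
By the definition of $d$, the left side is at most $NL\sum_id_{S_i}(2,1)$. Divide by $L\ge T$. ∎

*Completion of the proof.* By the pigeonhole principle, there is $\varepsilon=128^{-j}$ with $J<j\le2J$ such that
$$\beta_{U_0}(128\varepsilon)\le\beta_{U_0}(\varepsilon)+T/J\le\beta_{U_0}(\varepsilon)+J.$$
Put $\beta=\beta_{U_0}(\varepsilon)$. Since $\varepsilon\ge\varepsilon_*$, it suffices to show that $\beta=O(\mu+J)$.

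By Claim 3, for each $i\in[12]$ there is a coupling $(U_i^1,U_i^2)$ with $d_{U_i}(1,2)\le3\varepsilon$ and $H(U_i^1|U_i^2)\ge\beta-3\mu$. Take these twelve couplings independently given the keys. Complete them to copies $c^1,c^2$ that share fresh independent messages for the remaining control sources. Then
$$H(U_1^1,\dots,U_{12}^1\mid c^2)\ge12\beta-36\mu.$$

Let $f$ be a Boolean function of $U_1,\dots,U_{12}$, applied coordinatewise. Lemma 3(a) gives $d_f(1,2)\le12(3\varepsilon+\theta)+\theta\le40\varepsilon$. By Claim 3,
$$H([f]^1|c^2)\le\beta_{U_0}(120\varepsilon)+2\mu\le\beta+J+2\mu.$$
So the variables $V_f=[f]^1$ satisfy (a) and (b) of Lemma 6 conditionally on $c^2$, with $\gamma=O(\mu+J)$.

Let $c^3$ be $c^1$ with $U_2^1$ replaced by $U_2^2$. This is a copy, because the twelve couplings are independent. Put $\Xi=[U_1U_2]^3$. Given $c^2$, this is a function of $U_1^1$. Lemma 3(a) gives $d_{S_i}(3,1)\le4\varepsilon$ for every $i$. Since $4NT\varepsilon\le56J^4\,128^{-J-1}\le1$, Claim 4 yields
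$$H(\Xi\mid[U_1U_2]^1,U_2^1,c^2)\le11\mu+1.$$
Thus (c) of Lemma 6 holds as well, and
$$H(\Xi|c^2)=I(\Xi;V|c^2)=O(\mu+J).$$
The same bound holds for $\Xi'=[U_1(1+U_2)]^3$. Finally, $U_1=U_1U_2+U_1(1+U_2)$. Therefore
$$\beta-3\mu\le H(U_1^1|c^2)\le H(\Xi|c^2)+H(\Xi'|c^2)+\mu=O(\mu+J).\qquad∎$$
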